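# Low-Degree Optimality of Online Regularized Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether an efficient algorithm can learn faster than the online support vector machine when the Bayes rule is approximated in $L^1$, with exponent $\beta$, by a reproducing kernel Hilbert space. Up to logarithms, the online algorithm has excess misclassification error $T^{-\beta/(1+\beta)}$, while under bounded label noise an exhaustive search achieves $T^{-\beta}$. For $\beta\le 1/5$ we prove that any algorithm with a larger exponent than the online one solves an explicit Gaussian testing problem on which all polynomials of degree $T^{\iota}$ fail, for some $\iota>0$. For every $\beta<1$ the same holds above an explicit exponent smaller than $\beta$. If these testing problems are hard, as the low-degree method predicts, then the online algorithm has the best exponent of all polynomial time algorithms for $\beta\le1/5$.

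**Index Terms**—Online classification, reproducing kernel Hilbert spaces, learning rates, low-degree polynomials, computational lower bounds.

## I. INTRODUCTION

This paper concerns the price of computational efficiency in the classification setting of Ying and Zhou [19].

Inputs belong to a compact metric space $X$ and labels to $\{1,-1\}$. The examples $(x_t,y_t)$, $t=1,\dots,T$, are independent with law $\rho$, whose marginal on $X$ is $\rho_X$. We write $f_\rho(x)=\mathbb E(y|x)$ for the regression function, $f_c=\operatorname{sgn}(f_\rho)$ for the Bayes rule, and $\mathcal R(\mathcal C)=\operatorname{Prob}\{\mathcal C(x)\ne y\}$ for the misclassification error of a classifier $\mathcal C$. A Mercer kernel $K$, normalized by $K(x,x)\le1$, generates the reproducing kernel Hilbert space $\mathcal H_K$.

For the hinge loss, the online algorithm studied in [19] starts from $f_1=0$ and sets
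$$f_{t+1}=(1-\eta_t\lambda)f_t+\eta_ty_tK_{x_t}\mathbf 1\{y_tf_t(x_t)\le1\},\tag{1}$$
where $K_x=K(x,\cdot)$. Its learning rate is derived there from the assumption
$$\inf_{f\in\mathcal H_K}\big\{\|f-f_c\|_{L^1_{\rho_X}}+\lambda\|f\|_K^2\big\}\le c_\beta\lambda^\beta,\qquad\forall\lambda>0.\tag{2}$$
We also allow the learner the benefit of Massart's noise condition
$$|f_\rho(x)|\ge h\quad\text{almost surely},\tag{3}$$
which implies the Tsybakov condition with the best exponent.

*Definition 1:* For $0<\beta<1$ and $c_\beta,h>0$, the class $\mathcal P(\beta,c_\beta,h)$ consists of all pairs $(K,\rho)$ satisfying (2) and (3). The *worst case error* of an algorithm with output $\mathcal C$ is the supremum of $\mathbb E\,\mathcal R(\mathcal C)-\mathcal R(f_c)$ over this class.

Corollary 1 of [19] gives every exponent below $\beta/(2+2\beta)$. Later analyses of online gradient descent [17], [13] raise it to $\beta/(1+\beta)$. Further rates for batch methods are derived in [18], [2], [12] with the help of capacity assumptions. We have not found a capacity independent exponent above $\beta/(1+\beta)$ for these methods in the literature.

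This exponent is not the statistical limit: standard tools give $\beta$, by a search that takes exponential time. Since efficiency is the reason for using (1), we ask: *can any efficient algorithm do better than (1) under assumption (2)?*

Unconditional lower bounds against all polynomial time algorithms are out of reach. We use the low-degree method [9], [11], in the following form.

*Definition 2:* A *Gaussian testing problem* is a sequence of pairs $(P,Q)$ of laws, indexed by $T$, for an observation $(\Omega,G)$ of size polynomial in $T$. The variable $\Omega$ is discrete and has the same law under $P$ and $Q$. Under $Q$, given $\Omega$, the vector $G$ is standard Gaussian. A test *solves* the problem if both of its error probabilities tend to zero.

The problem is *hard in degree* $D$ if there are $\delta_T\to0$ and a set of values of $\Omega$, of probability $1-o(1)$, on which
$$\big|\mathbb E_P(F(G)|\Omega)-\mathbb E_Q(F(G)|\Omega)\big|\le\delta_T\sqrt{\operatorname{Var}_Q(F(G)|\Omega)}\tag{4}$$
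for every polynomial $F$ of degree at most $D$.

The coefficients of $F$ may depend on $\Omega$ in any way. For planted problems with noise, hardness in degree a power of $T$ is standard evidence that no polynomial time test exists. It is not a proof of this, and the prediction is known to fail for some problems with algebraic structure [20], [3].

## II. MAIN RESULTS

Our aim is to locate a computational barrier at the exponent
$$\gamma_\beta=\frac{\beta}{1+\beta}\max\Big\{1,\frac{2+6\beta}{3+\beta}\Big\}.\tag{5}$$
It equals $\beta/(1+\beta)$ when $\beta\le1/5$. It is smaller than $\beta$ for every $0<\beta<1$, because $(1+\beta)(3+\beta)-(2+6\beta)=(1-\beta)^2$.

For $0<\beta<1$ and $0<\varepsilon\le(1-\beta)/2$, Section IV constructs a Gaussian testing problem $\mathcal T(\beta,\varepsilon)$. The first main result says that polynomials cannot detect its planted structure.

*Theorem 1:* There is $\iota=\iota(\beta,\varepsilon)>0$ such that $\mathcal T(\beta,\varepsilon)$ is hard in degree $T^\iota$.

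The proof is in Section V. The second main result, proved in Section VI, says that a fast learner does detect it.

*Theorem 2:* There are $c_\beta,h>0$, depending only on $\beta$ and $\varepsilon$, with the following property. Any algorithm whose worst case error on $\mathcal P(\beta,c_\beta,h)$ is
$$o\big(T^{-(1+\varepsilon)\gamma_\beta}\big)$$
yields a test that solves $\mathcal T(\beta,\varepsilon)$. The test runs the algorithm once on $T$ examples, with the linear kernel on a Euclidean unit ball of dimension at most $T^3$. It evaluates the resulting classifier at most $T$ times and uses polynomially many other arithmetic operations.

### A. Rates that can be attained

The following two bounds are direct consequences of published results. Their derivations are in the appendix.

*Proposition A:* Assume (2). Algorithm (1) with $\lambda=(\log T/T)^{1/(1+\beta)}$ and $\eta_t=1/(\lambda t)$ satisfies
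$$\mathbb E\,\mathcal R(\operatorname{sgn}(f_{T+1}))-\mathcal R(f_c)=O\big((\log T/T)^{\beta/(1+\beta)}\big).$$
The implied constant depends only on $c_\beta$.

*Proposition B:* With no restriction on running time, the worst case error $O(T^{-\beta}\log^2T)$ is attainable on $\mathcal P(\beta,c_\beta,h)$.

By Proposition B and Theorem 2, some test solves $\mathcal T(\beta,\varepsilon)$ when $\varepsilon$ is small. So the failure in Theorem 1 is not caused by a lack of information.

### B. The best exponent in polynomial time

Let $\gamma^*(\beta)$ be the supremum of those $\gamma$ for which, for all $c_\beta$ and $h$, some polynomial time algorithm has worst case error $O(T^{-\gamma})$ on $\mathcal P(\beta,c_\beta,h)$. Both training and prediction are counted in the running time. The two theorems are unconditional, but the next statement is not.

*Corollary 1:* Suppose that no polynomial time test solves any of the problems $\mathcal T(\beta,\varepsilon)$. Then
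$$\frac\beta{1+\beta}\le\gamma^*(\beta)\le\gamma_\beta<\beta .$$
In particular, $\gamma^*(\beta)=\beta/(1+\beta)$ for $0<\beta\le1/5$, and algorithm (1) attains this exponent.

*Proof:* Use Proposition A, and let $\varepsilon\to0$ in Theorem 2. ■

For $\beta>1/5$ the two bounds do not meet. As in minimax theory, the hard distribution changes with $T$.

### C. Comparison with earlier lower bounds

Suppose the excess error is to be reduced below $\Delta$ with the help of an approximating function of norm $R$. Up to logarithms, gradient descent uses $R^2/\Delta^2$ examples, and exhaustive search uses $R^2/\Delta$. For $\beta\le1/5$ our construction has $T^{1+\varepsilon}\asymp R^2/\Delta^2$, so it matches both factors of the first bound.

The closest result known to us is [5]. For halfspaces with margin $1/R$ and random classification noise, it gives a low-degree and statistical query bound of order $R^{1/2}/\Delta^2$, up to logarithms. That is a different model, and the bound is smaller than $R^2/\Delta$ once $R>\Delta^{-2/3}$. The superpolynomial lower bounds for halfspaces with Massart noise [6], [16] cannot hold under (2), by Proposition A. We know of no earlier computational lower bound under (2).

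Several of our tools are borrowed. Hiding a direction by matching Gaussian moments comes from [7]. Our hidden projection is a version of the planted sparse vector problem [10], and our Hermite calculation follows that of [14]. Functions of hidden bits that are uncorrelated with every small set of bits appear in planted constraint satisfaction [8]. Turning a learner into a test is standard; see [4].

These tools do not suffice by themselves. If $f$ is close to $f_c$ in $L^1$, then $(1-f)/2$ is nearly the indicator of $\{f_c=-1\}$. Some linear function is therefore correlated with the label, and even the first moments cannot all be matched.

We move this correlation into a small offset, stored in a block of discrete features that is slightly too large to be learned. The second moments are then matched by rare, large values, which cost little because the norm in (2) is the $L^1$ norm.

## III. MATCHING THE FIRST TWO MOMENTS

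In this section we construct the joint law of the label and two scalar variables. Let $W$ be the sum of $k$ independent fair bits. Call a function $\varphi$ on $\{0,\dots,k\}$ *$r$-balanced* if the conditional mean of $\varphi(W)$, given any $r$ or fewer of the bits, is zero.

*Lemma 1:* Let $r\in\mathbb N$ and $\omega(w)=r+\frac12-w$. There are $k>r$ and functions $a,b,m$ on $\{0,\dots,k\}$, with $0<b\le a$ and $0<m\le1/4$, such that $\omega+a$ and $m\omega-b$ are $r$-balanced.

*Proof:* Put $\pi_w=2^{-k}\binom kw$. Given $W=w$, the probability of a specified pattern on $j$ bits is a polynomial of degree $j$ in $w$. Hence $\varphi$ is $r$-balanced if $\sum_w\pi_w\varphi(w)L(w)=0$ for every polynomial $L$ of degree at most $r$.

Let $J$ be a set of $r+1$ nodes, with Lagrange basis $\{L_j\}_{j\in J}$. Any function given outside $J$ becomes $r$-balanced if we set
$$\varphi(j)=-\frac1{\pi_j}\sum_{w\notin J}\pi_w\varphi(w)L_j(w),\qquad j\in J.\tag{6}$$
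Let $I=\{0,\dots,r\}$, so that $\omega\ge1/2$ on $I$ and $\omega\le-1/2$ elsewhere.

First take $J=\lfloor k/2\rfloor+I$, with $k$ large. Let $\varphi_1=r+1$ on $I$ and $\varphi_1=0$ outside $I\cup J$, and apply (6). For $w\in I$ and $j\in J$ we have
$$\pi_w\le k^r2^{-k},\qquad |L_j(w)|\le k^r,\qquad \pi_j\ge k^{-2}.$$
So we can fix $k$ with $|\varphi_1|\le1/4$ on $J$. Then $a=\varphi_1-\omega\ge1/4$ everywhere.

Next take $J=I$, let $\varphi_2=-1$ outside $I$, and apply (6) again. Put $m=2(1+|\varphi_2|)$ on $I$ and $m=1/(2k)$ elsewhere. Then $b=m\omega-\varphi_2\ge1/2$ everywhere. Multiplying $m$ and $b$ by the same small constant gives $m\le1/4$ and $b\le a$. ■

Fix these functions. Let $p>0$ be small, let $s\ge1$, and set
$$C_0=4\max a,\qquad\sigma^2=C_0p,\qquad S=\sigma^2-p^2\omega^2-\frac{p^2}{3s^2}.$$
Given $W$, define $B\in\{0,1\}$, $U\in\{0,\pm1\}$ and $y\in\{\pm1\}$ by the following table. All functions are evaluated at $W$.

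| event | probability | $\mathbb E(y\mathbf 1_{\text{event}})$ |
|---|---|---|
| $B=1,\ U=0$ | $pa$ | $-pb$ |
| $B=0,\ U\neq0$ | $q=\dfrac{S-pa(1+2p\omega)}{s^2}$ | $q'=\dfrac{mS+pb(1+2p\omega)}{s^2}$ |
| $B=0,\ U=0$ | $1-pa-q$ | $m+pb-q'$ |

When $U\ne0$, its sign is an independent fair sign. Let $U_0$ be independent of everything else and uniform on $[-1,1]$. Put
$$V=sU+\frac psU_0,\qquad \zeta=\frac{B+p\,\omega(W)+V}{\sigma},\qquad\zeta'=\frac V\sigma.\tag{7}$$
The term $U_0$ is not needed for the proofs. It removes the exact discreteness of $\zeta$ that lattice algorithms exploit [20].

Let $H_j$ be the orthonormal Hermite polynomials for the standard Gaussian law. For a pair $\alpha=(\alpha_1,\alpha_2)$ of nonnegative integers, write $|\alpha|=\alpha_1+\alpha_2$ and
$$\chi_\alpha(W,y)=\mathbb E\big(H_{\alpha_1}(\zeta)H_{\alpha_2}(\zeta')\,\big|\,W,y\big).$$

*Lemma 2:* There are $h,C>0$, depending only on $r$, such that for all sufficiently small $p$ and all $s\ge1$ the table defines a probability law with the following properties.

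1) $\mathbb E(y|W)=m(W)>0$ and $(1-2B)\,\mathbb E(y|W,B,V)\ge h$.

2) $\mathbb E(\zeta|W)$ and $\mathbb E(y\zeta|W)$ are $r$-balanced.

3) $\chi_{(0,1)}=\chi_{(2,0)}=0$, and
$$\chi_\alpha^2\le\begin{cases}1,&|\alpha|=2,\\ C/p,&|\alpha|=3,\\ C^{j}(s^2/p)^{j-2},&|\alpha|=j\ge4.\end{cases}$$

4) $\mathbb E(|V|\,|\,W)\le Cp/s$ and $\max\{\zeta^2,\zeta'^2\}\le Cs^2/p$.

*Proof:* As $p\to0$ we have $S/p\to C_0$, uniformly in $s$. So the three probabilities are positive for small $p$. The conditional mean of $y$ in the first row is $-b/a\in[-1,0)$. In the second row it tends to
$$\frac{mC_0+b}{C_0-a}\in[m,2/3],$$
and in the third row it tends to $m$. Thus the law is well defined, and 1) holds with $h=\frac12\min_w\min\{m,b/a\}$. Property 4) follows from (7) and $q\le Cp/s^2$.

The law of $V$ given $(W,B,y)$ is symmetric. Therefore
$$\sigma\,\mathbb E(\zeta|W)=p(a+\omega),\qquad\sigma\,\mathbb E(y\zeta|W)=p(m\omega-b),$$
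and Lemma 1 gives 2). The same symmetry gives $\chi_{(0,1)}=0$, and also
$$\sigma^2\,\mathbb E(\zeta^2|W)=(\sigma^2-S)+pa(1+2p\omega)+qs^2=\sigma^2,$$
$$\sigma^2\,\mathbb E(y\zeta^2|W)=m(\sigma^2-S)-pb(1+2p\omega)+q's^2=m\sigma^2.$$
Hence $\mathbb E(\zeta^2|W,y)=1$, that is, $\chi_{(2,0)}=0$.

Write $V_0=B+p\,\omega(W)$. By symmetry again,
$$\mathbb E(V_0^2+V^2|W,y)=\sigma^2.$$
In particular $\mathbb E(\zeta'^2|W,y)\le1$, which gives the bound for $|\alpha|=2$.

Among the cubic monomials in $(V_0,V)$, only $V_0^3$ and $V_0V^2$ can have a nonzero conditional mean. Since $|V_0|\le2$, these means are at most $2\sigma^2$ in absolute value. This gives $|\chi_\alpha|\le C/\sigma$ for $|\alpha|=3$.

Finally, $\sqrt{j!}\,H_j(u)=\mathbb E(u+\mathrm i\xi)^j$ for a standard Gaussian $\xi$. With $\mathbb E|\xi|^j\le j^{j/2}$ and $j!\ge(j/e)^j$, this yields
$$|H_j(u)|\le(4\max\{1,|u|\})^j.$$
The variable $M=\max\{1,|\zeta|,|\zeta'|\}$ satisfies $\mathbb E(M^2|W,y)\le3$ and $M^2\le Cs^2/p$. So $|\chi_\alpha|\le3\cdot4^j(Cs^2/p)^{(j-2)/2}$ for $|\alpha|=j\ge4$. ■

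## IV. THE TESTING PROBLEM AND ITS APPROXIMATION ERROR

We now embed these variables in a classification problem and verify (2). From here on $T$ is large, and constants depend only on $\beta$ and $\varepsilon$. Set
$$A=\max\Big\{\frac{1-\beta}\beta,\frac{2+6\beta}{1-\beta}\Big\}.$$
The two expressions cross at $\beta=1/5$, so $A\ge4$. Also $\gamma_\beta=A\beta/(1-\beta+A)$. Choose $r=\lceil1/\varepsilon\rceil$ and
$$p=T^{-\frac{(1+\varepsilon)(1-\beta)}{1-\beta+A}},\qquad s=p^{-\frac{2\beta}{1-\beta}},\qquad\mu=p^{\frac{A\beta}{1-\beta}-1},$$
$$d=\lceil p^{-A-1}\rceil,\qquad n=\lceil p^{-A-2}\rceil,\qquad d'=\lceil p^{-A-3}\rceil.$$
The two lower bounds on $A$ give, respectively,
$$\mu\le1,\qquad s^2/p\le p^{-A/2}.\tag{8}$$
Direct substitution gives
$$\mu p=T^{-(1+\varepsilon)\gamma_\beta},\qquad\mu T=T^{-\varepsilon}p^{-A-2},\qquad\mu Tp^2\to\infty.\tag{9}$$
The limit holds because $p^{-A}\ge T^{4(1-\beta)/5}$ and $\varepsilon\le(1-\beta)/2$.

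The *hidden parameters* are drawn independently and uniformly:
$$\theta\in\{0,1\}^{k\times n},\qquad v\in\{\pm d^{-1/2}\}^d,\qquad v'\in\{\pm d'^{-1/2}\}^{d'}.$$
Given them, $2T$ independent examples are generated in $\mathbb R\times\mathbb R^d\times\mathbb R^{d'}\times\mathbb R^{k\times n}$. With probability $1-\mu$ an example is *idle*: its input is $x_*=(\frac12,0,0,0)$ and its label is $1$. Otherwise it is *active* and is drawn as follows.

1) Choose $u\in\{1,\dots,n\}^k$ uniformly. Let $e_u\in\mathbb R^{k\times n}$ be the indicator of the $k$ positions $(i,u_i)$, and let $W=\langle\theta,e_u\rangle$.

2) Given $W$, draw $(y,B,V,\zeta,\zeta')$ as in Section III.

3) With independent standard Gaussian vectors $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R^{d'}$, set
$$g=\xi+(\zeta-\langle\xi,v\rangle)v,\qquad g'=\xi'+(\zeta'-\langle\xi',v'\rangle)v'.\tag{10}$$

4) Set
$$x=\frac12\Big(1,\frac g{\sqrt{2d}},\frac{g'}{\sqrt{2d'}},\frac{e_u}{\sqrt k}\Big).$$

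*Definition 3:* In the problem $\mathcal T(\beta,\varepsilon)$, the law $P$ is the one just described. The law $Q$ is obtained by replacing (10) with $g=\xi$ and $g'=\xi'$. The variable $\Omega$ lists the active indices $t$ with their $u_t$ and $y_t$. The vector $G$ lists their $g_t$ and $g'_t$.

The pair $(\Omega,G)$ is just a rewriting of the $2T$ examples. Let $X$ be the unit ball of the ambient space and $K(x,\tilde x)=\langle x,\tilde x\rangle$. The dimension is $O(d')$, which is at most $T^3$ because $p^{-A-3}\le T^{7(1+\varepsilon)/5}$.

By Lemma 2 and (8), both $\zeta^2$ and $\zeta'^2$ are $o(d)$. The usual chi-square tail bound therefore shows that $|g|^2\le2d$ and $|g'|^2\le2d'$ with overwhelming probability. Thus, under either law,
$$\operatorname{Prob}\{x\notin X\}\le2e^{-d/C},\tag{11}$$
even after conditioning on all variables other than $\xi$ and $\xi'$.

*Lemma 3:* Fix the hidden parameters, and let $\rho$ be the law of one example under $P$, conditioned on $x\in X$. There are constants $c_\beta,c_1>0$ such that $(K,\rho)\in\mathcal P(\beta,c_\beta,h)$ and the constant classifier $1$ satisfies
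$$\mathcal R(1)-\mathcal R(f_c)\ge c_1\mu p.\tag{12}$$

*Proof:* An active input determines $W$, $\zeta=\langle g,v\rangle$ and $\zeta'=\langle g',v'\rangle$, and hence $V$ and $B$. Given $(W,B,V)$, the input is independent of $y$. Conditioning on $x\in X$ does not change the regression function. By Lemma 2, condition (3) holds and $f_c=1-2B$ at active inputs. Also $f_c(x_*)=1$.

By (11), we have $\rho_X\{B=1\}\ge\frac12\mu p\min a$. Together with (3), this gives (12).

The offset is a linear function of the last block of $x$, since
$$p\,\omega(W)=p\sum_{i=1}^k\Big(\frac{r+1/2}k-\theta_{i,u_i}\Big).$$
Its squared norm in $\mathcal H_K$ is at most $4k^2np^2$. Consider the three linear functions given at active inputs by
$$f^{(0)}=1,\qquad f^{(1)}=1-2\sigma\langle g,v\rangle+2p\,\omega(W),\qquad f^{(2)}=f^{(1)}+2\sigma\langle g',v'\rangle,$$
where $1$ stands for twice the first coordinate. All three equal $1$ at $x_*$. At active inputs, (7) gives $f^{(1)}=f_c-2V$ and $f^{(2)}=f_c$.

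Their norms satisfy $\|f^{(j)}\|_K^2\le CR_j^2$, where
$$R_0^2=1,\qquad R_1^2=p^{-A},\qquad R_2^2=p^{-A-2}.$$
By Lemma 2 and the choice of $\mu$ and $s$,
$$\|f^{(0)}-f_c\|_{L^1_{\rho_X}}\le C\mu p=CR_1^{-\frac{2\beta}{1-\beta}},\qquad\|f^{(1)}-f_c\|_{L^1_{\rho_X}}\le\frac{C\mu p}s=CR_2^{-\frac{2\beta}{1-\beta}}.$$

For $0<\lambda\le1$, take the largest $j$ with $R_j^2\le\lambda^{\beta-1}$. Then $\lambda\|f^{(j)}\|_K^2\le C\lambda^\beta$. If $j=2$, the $L^1$ error is zero. Otherwise $R_{j+1}^2>\lambda^{\beta-1}$, so the error is at most $C\lambda^\beta$. For $\lambda>1$, take $f=0$. This verifies (2). ■

## V. BOUNDING POLYNOMIALS OF LOW DEGREE

This section proves Theorem 1. Let $N$ be the number of active examples. A position $(i,u_{t,i})$ of an active example is *shared* if another active example uses it, and *private* otherwise. Call $\Omega$ *good* if $N\le4\mu T$ and no example has more than $r$ shared positions.

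*Lemma 4:* The probability that $\Omega$ is good tends to one.

*Proof:* The variable $N$ is binomial with mean $2\mu T\to\infty$. So $N\le4\mu T$ with probability $1-o(1)$.

Condition on such a set of active indices. For a given example, the events that its $k$ positions are shared are independent. By (9), each has probability at most $N/n\le4T^{-\varepsilon}$. Hence some example has more than $r$ shared positions with probability at most $2T\,2^k(4T^{-\varepsilon})^{r+1}$. This tends to zero because $r\varepsilon\ge1$. ■

For a list $\boldsymbol\alpha=(\alpha^t)$ of pairs, indexed by the active examples, put
$$\Gamma(\boldsymbol\alpha)=\mathbb E_P\Big(\prod_tH_{\alpha^t_1}(\zeta_t)H_{\alpha_2^t}(\zeta_t')\,\Big|\,\Omega\Big).$$

*Lemma 5:* Let $\Omega$ be good. Then $|\Gamma(\boldsymbol\alpha)|\le\prod_t\max_{w,y}|\chi_{\alpha^t}(w,y)|$. If $\alpha^t=(1,0)$ for some $t$, then $\Gamma(\boldsymbol\alpha)=0$.

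*Proof:* Given $\theta$ and $\Omega$, the pairs $(\zeta_t,\zeta_t')$ are independent. Therefore
$$\Gamma(\boldsymbol\alpha)=\mathbb E\Big(\prod_t\chi_{\alpha^t}(W_t,y_t)\,\Big|\,\Omega\Big),$$
which gives the bound.

Suppose that $\alpha^t=(1,0)$. Condition further on all entries of $\theta$ except those at the private positions of example $t$. The other factors in the product are then fixed. By Bayes' formula, the private bits have a conditional law proportional to $\operatorname{Prob}(y=y_t|W_t)$.

So the conditional mean of $\chi_{(1,0)}(W_t,y_t)$ is a multiple of the uniform average, over the private bits, of
$$\operatorname{Prob}(y=y_t|W_t)\,\chi_{(1,0)}(W_t,y_t)=\tfrac12\big\{\mathbb E(\zeta|W_t)+y_t\,\mathbb E(y\zeta|W_t)\big\}.$$
At most $r$ of the bits in $W_t$ have been fixed. The average is zero by part 2) of Lemma 2. ■

*Proof of Theorem 1:* Fix a good $\Omega$. Under $Q$, the products $H$ of Hermite polynomials in the coordinates of $G$ form an orthonormal basis. By the Schwarz inequality, (4) holds as soon as $\delta_T^2$ is at least
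$$\Sigma=\sum_{1\le\deg H\le D}\big(\mathbb E_P(H(G)|\Omega)\big)^2.$$

From (10), for every $w\in\mathbb R^d$,
$$\mathbb E\big(e^{\langle w,g\rangle-|w|^2/2}\,\big|\,\zeta,v\big)=e^{\langle w,v\rangle\zeta-\langle w,v\rangle^2/2}.$$
Comparing coefficients of $w$ shows that, for every multi-index $\mathbf i$,
$$\mathbb E(H_{\mathbf i}(g)|\zeta,v)=\sqrt{|\mathbf i|!/\mathbf i!}\;v^{\mathbf i}H_{|\mathbf i|}(\zeta).$$
The same formula holds for $g'$.

The pair $(v,v')$ is independent of $\Omega$ and all the $(\zeta_t,\zeta'_t)$ together. Let $(\tilde v,\tilde v')$ be an independent copy. We square each mean and use
$$\sum_{|\mathbf i|=j}\frac{j!}{\mathbf i!}v^{\mathbf i}\tilde v^{\mathbf i}=\langle v,\tilde v\rangle^j.$$
The result is
$$\Sigma=\sum_{1\le\sum_t|\alpha^t|\le D}\Gamma(\boldsymbol\alpha)^2\;\mathbb E\big(\langle v,\tilde v\rangle^{\sum_t\alpha_1^t}\big)\;\mathbb E\big(\langle v',\tilde v'\rangle^{\sum_t\alpha_2^t}\big).\tag{13}$$

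The variable $\langle v,\tilde v\rangle$ is an average of $d$ independent fair signs. So $0\le\mathbb E(\langle v,\tilde v\rangle^j)\le(D/d)^{j/2}$ for $j\le D$, and likewise for $v'$. Put
$$\tau_\alpha=\max_{w,y}\chi_\alpha(w,y)^2\,(D/d)^{\alpha_1/2}(D/d')^{\alpha_2/2}.$$
By Lemma 5 and $\chi_{(0,1)}=0$, a term of (13) vanishes if $|\alpha^t|=1$ for some $t$. Consequently
$$\Sigma\le\Big(1+\sum_{|\alpha|\ge2}\tau_\alpha\Big)^N-1.\tag{14}$$

We estimate $\tau_\alpha$ with part 3) of Lemma 2. For $|\alpha|=2$, the term $(2,0)$ vanishes, and the other two satisfy
$$\tau_\alpha\le D/\sqrt{dd'}\le Dp^{A+2}.$$
For $|\alpha|=3$, since $A\ge4$,
$$\tau_\alpha\le CD^{3/2}p^{(3A+1)/2}\le CD^{3/2}p^{A+2}.$$
For $|\alpha|=j\ge4$ there are $j+1$ pairs $\alpha$, and (8) gives
$$\tau_\alpha\le C^jp^{-A(j-2)/2}\big(Dp^{A+1}\big)^{j/2}=p^A(C^2Dp)^{j/2}.$$

Choose $D=T^\iota$ with
$$\iota=\frac13\min\Big\{\varepsilon,\frac{1-\beta}{1-\beta+A}\Big\}.$$
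Then $Dp\to0$, and summing the three estimates gives $\sum_{|\alpha|\ge2}\tau_\alpha\le CD^2p^{A+2}$. By (9), we have $N\le4T^{-\varepsilon}p^{-A-2}$. Hence (14) yields
$$\Sigma\le\exp(CD^2T^{-\varepsilon})-1=O(T^{-\varepsilon/3}),$$
uniformly over good $\Omega$. Lemma 4 completes the proof. ■

## VI. FROM LEARNING RATES TO TESTS

Under $Q$ no classifier is better than the constant $1$. Under $P$ the Bayes rule is better by order $\mu p$. The second half of the sample is enough to see this difference.

*Proof of Theorem 2:* Take $c_\beta$, $h$ and $c_1$ from Lemma 3. If one of $x_1,\dots,x_T$ lies outside $X$, answer $Q$. By (11), this has probability $o(1)$ under both laws.

Otherwise run the algorithm on the first $T$ examples, call its output $\mathcal C$, and compute
$$\Lambda=-\sum_{t=T+1}^{2T}y_t\,\mathbf 1\{x_t\in X\setminus\{x_*\},\ \mathcal C(x_t)=-1\}.$$
Answer $P$ if $\Lambda\ge c_1\mu pT/8$, and $Q$ otherwise.

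Condition on the hidden parameters and on $\mathcal C$. Under either law, the terms of $\Lambda$ are independent and have second moments at most $\mu$. By Chebyshev's inequality, $\Lambda$ differs from its conditional mean by $c_1\mu pT/8$ or more with probability at most
$$\frac{64}{c_1^2\mu Tp^2}.$$
This tends to zero by (9). It remains to estimate the conditional means.

Under $Q$, an active label has conditional mean $m(W)>0$ given the input and $\theta$. So the conditional mean of $\Lambda$ is at most zero, and the test answers $Q$ with probability $1-o(1)$.

Under $P$, given the hidden parameters and the event that $x_1,\dots,x_T\in X$, the training examples are independent with the law $\rho$ of Lemma 3. The hypothesis and (9) give
$$\mathbb E\,\mathcal R(\mathcal C)-\mathcal R(f_c)=o(\mu p),$$
uniformly in the hidden parameters. By Markov's inequality and (12), with probability $1-o(1)$,
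$$-\int_{\{\mathcal C=-1\}}f_\rho\,d\rho_X=\mathcal R(1)-\mathcal R(\mathcal C)\ge c_1\mu p/2.$$
Removing $x_*$ from the domain of integration can only increase the left side, since $f_\rho(x_*)=1$. A fresh input lies in $X$ with probability at least $1/2$. So the conditional mean of $\Lambda$ is at least $c_1\mu pT/4$, and the test answers $P$ with probability $1-o(1)$. ■

## VII. CONCLUSION AND QUESTIONS

We have examined whether the rate of the online support vector machine under the approximation condition (2) can be improved efficiently. For $\beta\le1/5$, any improvement of its exponent would solve a testing problem that is hard for polynomials of degree a power of $T$. This holds even for the linear kernel and under Massart's noise condition. For every $\beta<1$ the same obstruction appears strictly below the statistically attainable exponent $\beta$.

Three questions remain.

1. What is $\gamma^*(\beta)$ for $\beta>1/5$? Our threshold comes from the fourth moment of $V$, through the second inequality in (8). We do not claim that it is sharp.

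2. Our noise margin $h$ is independent of $T$, but it tends to zero with $\varepsilon$. Does the barrier persist when $|f_\rho|$ is a known constant?

3. Can the hypothesis of Corollary 1 be derived from the hardness of planted clique or of a lattice problem?

## APPENDIX
## DERIVATION OF THE TWO UPPER BOUNDS

*Proof of Proposition A:* Let $\mathcal E(f)=\int(1-yf(x))_+\,d\rho$. Algorithm (1) is stochastic subgradient descent for the $\lambda$-strongly convex functional $\mathcal E(f)+\frac\lambda2\|f\|_K^2$. With $\eta_t=1/(\lambda t)$, the function $\lambda tf_{t+1}$ is a sum of at most $t$ terms $y_iK_{x_i}$. So $\|f_t\|_K\le1/\lambda$, and the stochastic subgradients have norm at most $2$.

Theorem 1 of [17] treats a $\lambda$-strongly convex functional with these step sizes. If the subgradients have second moments at most $L^2$, it bounds the expected suboptimality of the $t$th iterate by $17L^2(1+\log t)/(\lambda t)$ for $t>1$. Since the hinge loss is $1$-Lipschitz, (2) gives
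$$\mathbb E\,\mathcal E(f_{T+1})-\mathcal E(f_c)\le c_\beta\lambda^\beta+\frac{68(1+\log(T+1))}{\lambda T}.$$
Now use the inequality $\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c)$ of [21], and substitute $\lambda$. ■

*Proof of Proposition B:* We use a random projection, as in [1]. By (2) with $\lambda=1/T$, some $f\in\mathcal H_K$ satisfies
$$\|f-f_c\|_{L^1_{\rho_X}}\le2c_\beta T^{-\beta},\qquad\|f\|_K^2\le R^2:=2c_\beta T^{1-\beta}.$$
Let $\xi_1,\dots,\xi_J$ be independent isonormal Gaussian processes on $\mathcal H_K$. Put $\Phi(x)=J^{-1/2}(\xi_i(K_x))_{i\le J}$ and $w=J^{-1/2}(\xi_i(f))_{i\le J}$.

For each $x$, the number $\langle w,\Phi(x)\rangle$ is an average of $J$ independent variables with mean $f(x)$ and subexponential norm $O(R)$. Take $J=\lceil CR^2\log T\rceil$. By Bernstein's inequality, the average differs from $f(x)$ by $1/2$ or more with probability at most $1/T$. So $\operatorname{sgn}\langle w,\Phi\rangle$ differs from $f_c$ on a set of expected measure at most $4c_\beta T^{-\beta}+1/T$.

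The algorithm draws $\Phi$ and minimizes the number of training errors over all classifiers $\operatorname{sgn}\langle\tilde w,\Phi\rangle$ with $\tilde w\in\mathbb R^J$. We apply Theorem 2 of [15] and its specialization to VC classes. Under (3), empirical minimization over a class of VC dimension at most $J$ has expected excess error at most twice the best excess error in the class, plus $CJ\log T/(hT)$. Averaging over $\Phi$ gives $O(T^{-\beta}\log^2T)$. ■
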